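# Complete Uniform Substitution for Closed and Open Invariants of Uninterpreted Differential Equations on Open Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper proves converses to the soundness theorems of Platzer's uniform substitution calculus for *differential dynamic logic* (dL). They concern formulas $P\to[x'=F\,\&\,Q]P$ in which $P$ is a quantifier-free closed or open condition and $Q$ is a quantifier-free open condition. The terms are built from polynomials and arbitrarily nested *uninterpreted smooth functions* and their partial derivatives. Such a formula is valid iff one explicit polynomial substitution instance is valid, and iff it is provable in the calculus extended by five axioms. Validity is decidable, and the proofs need no oracle beyond decidable real arithmetic. On open domains, completeness and decidability also hold for equational postconditions with quantifier-free preconditions. The topological restrictions cannot be dropped: with the single domain constraint $w=0$, or with invariants that mix equations and strict inequalities, the valid formulas are not recursively enumerable.

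## 1 Introduction

Differential dynamic logic (dL) specifies and verifies systems that combine programs with differential equations. Platzer's uniform substitution calculus [1] writes its axioms with uninterpreted symbols, where function symbols range over all smooth functions. Its main theorems are two implications: every admissible substitution instance of a valid formula is valid, and every provable formula is valid.

Two kinds of completeness have been established since. The calculus is complete relative to any differentially expressive logic [2], also in its one-pass version for games [3]. Such an oracle is not recursively enumerable. For invariants of differential equations more is known. Semialgebraic invariants of polynomial differential equations are decidable [4] and completely axiomatized [5, 6]. Platzer and Tan [5] extend the axiomatization to fixed Noetherian functions, relative to the arithmetic of those functions.

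These invariance results do not cover uninterpreted function symbols. They rest on the stabilization of the ideals generated by successive Lie derivatives, which already fails for the term $f(x)$ along $x'=1$. Moreover, a smooth function can change sign where all its derivatives vanish. Nor can different occurrences of a symbol be treated as independent inputs, as this valid formula shows:

$$x\ge y\to[x'=f(x),\,y'=f(y)]\,x\ge y. \tag{1}$$

The closest result for uninterpreted smooth functions is Plotkin's completeness theorem for identities of partial differentiation [7]. It uses Hermite interpolation and concerns equations between terms, without flows or inequalities.

This paper turns both implications of [1] into equivalences for formulas $\phi\equiv P\to[x'=F\,\&\,Q]P$ with quantifier-free, differential-free conditions, where $P$ is closed or open and $Q$ is open. Suppose $\phi$ has $N$ applications of function symbols, differentiated at most $m$ times. Let $\gamma$ substitute for each symbol a polynomial of degree $N^2(m+1)+2N-1$ with fresh variables as coefficients. Theorem 10 shows

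$$\phi\text{ is valid}\iff\gamma(\phi)\text{ is valid}\iff\phi\text{ is provable},$$

and that these conditions are decidable. Provability refers to the calculus of [1] with five further axioms, which remains sound for all of dL (Section 4). Theorem 14 gives completeness and decidability for equational postconditions with quantifier-free preconditions on open domains. Theorem 15 shows that no sound effective calculus is complete once closed domains or mixed invariants are admitted, although both are decidable for polynomials.

The main new step is to treat polynomial perturbations of the function symbols as additional state. A step of length $h$ of the polynomial instance can be imitated by the original system after a perturbation of size $O(h^2)$, even when arguments collide (Lemma 8). Invariance then follows by the distance argument familiar from Nagumo's theorem [8], carried out inside the calculus. The interpolation follows Kergin [9] and uses Whitney's extension theorem [10]. Zariski closures of reachable sets are a standard source of algebraic invariants [11]. The undecidability proof uses a classical encoding of the natural numbers by a singular differential equation; see Denef and Lipshitz [12].

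## 2 Differential Dynamic Logic with Derivative Symbols

### 2.1 Syntax

The language is that of [1], with systems of differential equations and rational literals. In addition, each uninterpreted function symbol $f$ of arity $k$ has a *derivative symbol* $f_\alpha$ for every $\alpha\in\mathbb N^k$, where $f_0$ is $f$. The $i$-th unit multi-index is written $1_i$.

**Definition 1 (Plain terms).** *Plain terms* are built from variables and literals by $+$, $\cdot$, and *applications* $f_\alpha(\theta_1,\dots,\theta_k)$. They contain no differentials or differential symbols. *First-order formulas* are built from comparisons of plain terms by connectives and quantifiers. They are *arithmetic* if they contain no applications.

The formal derivative $\partial_y\theta$ of a plain term is the plain term computed by the sum, product and chain rules. Modulo the ring axioms, formal derivatives commute and obey the chain rule for substitution of terms. The Lie derivative along $x'=F$ is $\mathcal L_F\theta=\sum_iF_i\,\partial_{x_i}\theta$. Norms are Euclidean, and formulas with norms abbreviate their arithmetic definitions.

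**Definition 2 (Safety formulas).** A formula is *closed* if it is built by $\land,\lor$ from comparisons $e\ge0$ and $e=0$ of plain terms. It is *open* if it is built by $\land,\lor$ from comparisons $e>0$. A *safety formula* is
$$\phi\equiv A\to[x'=F\,\&\,Q]B$$
with a vector $F$ of plain terms and quantifier-free first-order formulas $A,Q,B$. Its variables other than $x$ are its *parameters* $u$.

The unconstrained domain is the open formula $1>0$. Throughout, $N\ge1$ bounds the number of distinct applications in $\phi$, including nested ones, and $m$ bounds their orders $|\alpha|$. Formulas in the language of [1] have $m=0$.

### 2.2 Dynamic Semantics

An interpretation $I$ assigns a smooth function to $f$ and its derivative $\partial^\alpha I(f)$ to $f_\alpha$. The remaining semantics is as in [1, 2]. A *run* of $x'=F\,\&\,Q$ is a solution on an interval $[0,T]$, with $T\ge0$, that satisfies $Q$ throughout and keeps the parameters constant. Thus $\phi$ is valid iff, in every interpretation, every run that starts in $A$ ends in $B$.

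The *points of $f$* in a state are the values of the argument vectors of the applications $f_\alpha(\dots)$ in $\phi$. There are at most $N$ of them.

**Lemma 1 (Coincidence).** *Suppose two interpretations agree on every $f_\alpha$ with $|\alpha|\le m$ at the points that $f$ has in a given state under one of them. Then they give every subterm of $\phi$ the same value in that state.*

*Proof.* By induction on the subterm. The arguments of an application have the same value under both interpretations, and that value is one of the points in question. ∎

The proof applies over any field and to arbitrary functions assigned to the $f_\alpha$.

## 3 Uniform Substitutions

Rule US derives $\sigma(\phi)$ from $\phi$ whenever $\sigma$ is admissible in the sense of [1]. Derivative symbols need one convention. If $\sigma$ replaces $f$ and some $f_\alpha$ with $\alpha\ne0$ occurs in $\phi$, then $\sigma f(\cdot)$ must be plain, and $f_\alpha(\cdot)$ is replaced by the formal derivative $\partial^\alpha\sigma f(\cdot)$.

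### 3.1 Generic Instances

Fix a safety formula $\phi$ and put
$$K=N(m+1)-1,\qquad M=K+2,\qquad D=N(M+1)-1=N^2(m+1)+2N-1 .$$

**Definition 3 (Generic instance).** The substitution $\gamma$ replaces each uninterpreted $f(\cdot)$ of $\phi$ by the polynomial $c_f(\cdot)=\sum_{|\beta|\le D}c_{f,\beta}\,(\cdot)^\beta$, where $c=(c_{f,\beta})$ is a vector of fresh variables. Its results are written $\theta^c,F^c,P^c$, and so on.

There is no clash, because $\phi$ neither binds $c$ nor contains differentials. For (1), the degree is $D=7$. Some dependence on $N$ is necessary. The formula
$$x=0\to\Big[x'=\sum_{j<N}(-1)^j\tbinom{N-1}{j}f(j)\Big]x=0$$
is invalid, but it holds for all polynomials $f$ of degree below $N-1$.

For open $Q$, let $Q_\mu$ result from replacing each $e>0$ by $e\ge\mu$. Then $Q$ is equivalent to $\exists\mu{>}0\,Q_\mu$.

**Definition 4 (Tangent condition).** For $\phi\equiv P\to[x'=F\,\&\,Q]P$ with $P$ closed and $Q$ open, $E(u)$ is the arithmetic formula
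$$
\begin{aligned}
&\forall B,\mu{>}0\ \exists h_0,C{>}0\ \forall x,c,h\ \Big(|(x,c)|\le B\land P^c(x)\land Q^c_\mu(x)\land 0<h\le h_0\\
&\qquad\to\exists\tilde x\,\big(P^c(\tilde x)\land|\tilde x-x-hF^c(x)|\le Ch^2\big)\Big).
\end{aligned}
$$

**Lemma 2 (Polynomial tangency).** *Fix real values of $u$. If $\gamma(\phi)$ is true for all $x$ and $c$, then $E(u)$ is true.*

*Proof.* The pairs $(x,c)$ with $|(x,c)|\le B$ and $Q^c_\mu(x)$ form a compact subset of the open set defined by $Q^c(x)$. Hence the solutions of $x'=F^c,\ c'=0$ from these pairs stay in one compact subset of that open set up to a common time $h_0>0$. Their second derivatives are uniformly bounded there. Take for $\tilde x$ the value at time $h$. It satisfies $P^c$ by assumption, and it satisfies the estimate by Taylor's theorem. ∎

### 3.2 Interpolation

Comparing a smooth function with a generic instance requires interpolation bounds that do not deteriorate when points approach each other. For numbers $w_\alpha(b)$, indexed by $|\alpha|\le n$ and the points $b$ of a set $S$, write
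$$\mathrm{Rem}^n_\alpha w(b,\tilde b)=w_\alpha(\tilde b)-\sum_{|\alpha+\beta|\le n}w_{\alpha+\beta}(b)\frac{(\tilde b-b)^\beta}{\beta!}.$$
The family has *$n$-norm at most $\varepsilon$ on $S$* if, for all $b,\tilde b\in S$ and $|\alpha|\le n$,
$$|w_\alpha(b)|\le\varepsilon\quad\text{and}\quad|\mathrm{Rem}^n_\alpha w(b,\tilde b)|\le\varepsilon\,|\tilde b-b|^{n+1-|\alpha|}.$$

For closed $S\subseteq\mathbb R^k$, Whitney's extension theorem [10, Ch. VI, Theorem 4] provides a function $w\in C^n(\mathbb R^k)$ with $\partial^\alpha w=w_\alpha$ on $S$. Its derivatives up to order $n$ are bounded by $C\varepsilon$, where $C$ depends only on $k$ and $n$.

**Lemma 3 (Interpolation).** *Let $k,\ell\in\mathbb N$ and $n=N(\ell+1)-1$. In every real closed field $\mathbb F$, for every $r>0$ there is a $C$ with the following property. Let $S\subseteq\mathbb F^k$ consist of at most $N$ points of norm at most $r$, and let $(w_\alpha)$ have $n$-norm at most $\varepsilon$ on $S$. Then some polynomial $\pi$ of degree at most $n$, with coefficients bounded by $C\varepsilon$, satisfies $\partial^\alpha\pi=w_\alpha$ on $S$ for $|\alpha|\le\ell$.*

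*Proof.* For fixed $k,\ell,N$, the claim is an arithmetic sentence. By Tarski's theorem [13] it suffices to prove it over $\mathbb R$. The cases $k=0$ and $S=\emptyset$ are trivial. Otherwise take a Whitney extension $w$, and list $S$ as $b_0,\dots,b_n$ with each point occurring at least $\ell+1$ times.

The following holds for every $n$, every such list of length $n+1$ with arbitrary multiplicities, and every $w$ of finite $C^n$-norm. There is a polynomial $\pi$ of degree at most $n$, with coefficients at most $C(k,n,r)\|w\|_{C^n}$, such that
$$(w-\pi)(y)=o(|y-b|^{j-1})\quad\text{as }y\to b$$
whenever $b$ is listed $j\ge1$ times.

For $n=0$ take $\pi=w(b_0)$. For $n>0$ write
$$w(y)=w(b_0)+\sum_i(y-b_0)_i\,w^i(y),\qquad w^i(y)=\int_0^1\partial_iw\big(b_0+s(y-b_0)\big)\,ds .$$
Here $\|w^i\|_{C^{n-1}}\le\|w\|_{C^n}$. Induction gives polynomials $\pi^i$ for $w^i$ and $b_1,\dots,b_n$. Put $\pi=w(b_0)+\sum_i(y-b_0)_i\pi^i$. The coefficient bound follows, and $w-\pi=\sum_i(y-b_0)_i(w^i-\pi^i)$ gains one order at $b_0$.

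For the chosen list, $w-\pi$ is $C^\ell$ and is $o(|y-b|^\ell)$ at every $b\in S$. So its derivatives up to order $\ell$ vanish on $S$. ∎

Every family on a finite set has finite $n$-norm. Thus arbitrary derivative values at finitely many points are attained by a polynomial.

## 4 Differential Dynamic Logic Axioms

The calculus contains the axioms and rules of [1, Figs. 2 and 3] in their vectorial form, variable renaming, and real arithmetic. As in [1, 2], it includes first-order reasoning with equality, also for formulas with modalities. These axioms of [1] are used explicitly:

$$
\begin{array}{ll}
\text{DW}&[x'=f(x)\,\&\,q(x)]q(x)\\
\text{DC}&[x'=f(x)\,\&\,q(x)]r(x)\to\big([x'=f(x)\,\&\,q(x)]p(x)\leftrightarrow[x'=f(x)\,\&\,q(x)\land r(x)]p(x)\big)\\
\text{DI}&\big(q(x)\to p(x)\land[x'=f(x)\,\&\,q(x)](p(x))'\big)\to[x'=f(x)\,\&\,q(x)]p(x)\\
\text{DG}&[x'=f(x)\,\&\,q(x)]p(x)\leftrightarrow\exists y\,[x'=f(x),\,y'=a(x)y+b(x)\,\&\,q(x)]p(x)\\
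\text{DS}&[x'=f\,\&\,q(x)]p(x)\leftrightarrow\forall t{\ge}0\,\big((\forall\,0{\le}s{\le}t\ q(x+fs))\to[x:=x+ft]p(x)\big)
\end{array}
$$

Let $\mathrm{Cl}(p)$ abbreviate $\forall x\,\big(\neg p(x)\to\exists\delta{>}0\,\forall y\,(|y-x|<\delta\to\neg p(y))\big)$. Five axioms are added. In each dimension, each is a concrete formula without side conditions.

$$
\begin{array}{ll}
\text{Ch}&\big(f(g_1(x),\dots,g_k(x))\big)'=\sum_if_{1_i}(g_1(x),\dots,g_k(x))\cdot(g_i(x))'\\[2pt]
\text{Bd}&\forall r\,\exists b\,\forall x\,(|x|\le r\to|f(x)|\le b)\\[2pt]
\text{Ba}&\forall y\,[x'=f(x)\,\&\,q(x)]p(x,y)\to[x'=f(x)\,\&\,q(x)]\forall y\,p(x,y)\\[2pt]
\text{Rf}&\forall x\,\big(\neg p(x)\to[x'=-f(x)\,\&\,q(x)]\neg p(x)\big)\to\big(p(x)\to[x'=f(x)\,\&\,q(x)]p(x)\big)\\[2pt]
\text{LI}&\mathrm{Cl}(p)\land\forall x\forall y\,\big(x=y\land p(x)\land q(x)\to\exists\delta{>}0\,[x'=f(x)\,\&\,q(x)\land|x-y|<\delta]p(x)\big)\\
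&\quad\to\big(p(x)\to[x'=f(x)\,\&\,q(x)]p(x)\big)
\end{array}
$$

The chain rule Ch, the Barcan axiom Ba, and reflection Rf correspond to principles of Platzer and Tan [5]. Local induction LI is a version of their real induction for closed sets. Axiom Bd says that functions are bounded on balls. After renaming, US instantiates the last four axioms with plain terms and first-order formulas containing parameters, since the axioms do not bind those parameters. Provability is written $\vdash$.

### 4.1 Soundness

**Theorem 4 (Soundness).** *Rule US preserves validity, and every provable formula is valid.*

*Proof.* Regard the derivative symbols as ordinary function symbols. The interpretations used here are then among those of [1]. So the axioms of [1] remain valid. Its rules other than US are sound in each interpretation separately, so they remain sound.

By the uniform substitution lemma of [1], $\sigma(\phi)$ is true in a state iff $\phi$ is true there under the adjoint interpretation, which interprets each symbol by its replacement. By the convention of Section 3, the adjoint interprets every $f_\alpha$ occurring in $\phi$ as the corresponding derivative of its interpretation of $f$. Hence validity of $\phi$ applies to it.

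Axiom Ch is the chain rule, and Bd holds by continuity. Axiom Ba holds because the differential equation neither reads nor changes $y$. For Rf, a run from $p$ to $\neg p$ reverses to a run of $x'=-f(x)\,\&\,q(x)$ from $\neg p$ to $p$.

For LI, consider a run on $[0,T]$ that starts in $p$. Let $t^*$ be the supremum of the times up to which $p$ holds throughout. By $\mathrm{Cl}(p)$, it holds at $t^*$. Suppose $t^*<T$, and take the $\delta$ provided for the state at $t^*$. The run stays within $\delta$ of that state for some positive time, so $p$ continues to hold beyond $t^*$. This is a contradiction. ∎

### 4.2 Derived Axioms

**Lemma 5 (Derived axioms).** *For plain $G,e,\theta$ and first-order $R,J$, the following are provable:*
$$
\begin{array}{ll}
\text{dW}&\forall z\,(R\to J)\to[z'=G\,\&\,R]J\\
\text{dI}&\forall z\,(R\to\mathcal L_Ge\ge0)\land e\ge0\to[z'=G\,\&\,R]\,e\ge0\\
\text{Mon}&\forall s\,(0\le s\le1\to\partial_s\theta(s)\ge0)\to\forall t\,(0\le t\le1\to\theta(t)\ge\theta(0))
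\end{array}
$$

*Proof.* The hypothesis of dW has neither $z$ nor $z'$ free, so the vacuity axiom V preserves it. Then DW, K and G give dW.

For dI, first replace the parameters by fresh nullary symbols. The differential axioms of [1] and Ch rewrite $(e)'$ to $\sum_i\partial_{z_i}e\cdot z_i'$. Under the modality, the axioms for differential effects and differential assignments replace each $z_i'$ by $G_i$. Now dW and DI prove the formula. It contains no differentials and binds no parameters, so US restores the parameters.

For Mon, apply dI to $e=\theta(s)-\theta(0)$ and $s'=1\,\&\,0\le s\le1$, starting from $s=0$. Then eliminate the modality by DS and the assignment axiom. ∎

Let $\mathcal T$ be the first-order theory of real closed fields together with Bd for every $f_\alpha$ and Mon for every plain term. Its axioms are provable. By Gödel's completeness theorem, *every first-order formula that holds in all models of $\mathcal T$ is provable*. This permits ordinary mathematical arguments in place of formal derivations. The models may be non-Archimedean, so these arguments must avoid compactness and suprema.

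**Lemma 6 (Taylor estimates).** *The following hold in every model of $\mathcal T$.*

1. *Let $g(y)$ be a plain term in $k$ variables $y$, with its other variables fixed, and write $g_\alpha=\partial_y^\alpha g$. Suppose $|g_\beta|\le B$ on the segment from $b$ to $\tilde b$ for all $|\beta|=n+1$. Then, for $|\alpha|\le n$,*
$$|\mathrm{Rem}^n_\alpha g(b,\tilde b)|\le k^{n+1}B\,|\tilde b-b|^{n+1-|\alpha|}.$$
2. *Every plain term is bounded and Lipschitz on balls, jointly in all its variables.*

*Proof.* If $\theta(0)=0$ and $|\partial_s\theta|\le C$ on $[0,1]$, then Mon for $Cs\pm\theta(s)$ gives $|\theta|\le C$ on $[0,1]$.

Put $v=\tilde b-b$ and $j=n+1-|\alpha|$. The plain term $\mathrm{Rem}^n_\alpha g(b,b+sv)$ has vanishing $s$-derivatives of all orders below $j$ at $s=0$. Its $j$-th derivative is bounded by $k^jB|v|^j$ on $[0,1]$. Applying the observation $j$ times proves (1).

Boundedness in (2) follows from Bd by induction on the term. The Lipschitz property is then (1) with $n=0$. ∎

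## 5 Differential Equations with Uninterpreted Functions

### 5.1 Tangency Lemmas

The first lemma proves invariance of a closed set that contains all short Euler steps, with room for quadratic errors. For a system $z'=G\,\&\,R$, let $\mathrm{Step}(J)$ abbreviate
$$\forall y\,\Big(J(y)\land R(y)\to\forall C{>}0\,\exists\delta{>}0\,\forall h\,\forall z\,\big(0<h<\delta\land|z-y-hG(y)|\le Ch^2\to J(z)\big)\Big).$$

**Lemma 7 (Euler induction).** *For plain $G$ and first-order $R,J$,*
$$\vdash\mathrm{Cl}(J)\land\mathrm{Step}(J)\to\big(J\to[z'=G\,\&\,R]J\big).$$

*Proof.* By DG, it suffices to prove invariance after adding a fresh clock $t'=1$. Formula $J$ is also closed as a condition on $(z,t)$. By LI, assume $(z,t)=(y,s)$, $J(y)$ and $R(y)$. It remains to find $\delta>0$ with
$$[z'=G,\,t'=1\,\&\,R\land|(z,t)-(y,s)|<\delta]J .$$

By Lemma 6, choose $C>0$ such that all $|\mathcal L_GG_i|\le2C$ on the unit ball around $y$. Let $n$ be the dimension of $z$, and take $\delta\le1$ from $\mathrm{Step}(J)$ for the constant $nC$. Write $h=t-s$. By dI and DC, add these inequalities to the domain in order, for all $i$ and both signs:
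$$h\ge0,\qquad 2Ch\pm(G_i(z)-G_i(y))\ge0,\qquad Ch^2\pm(z_i-y_i-hG_i(y))\ge0 .$$
Each left-hand side is initially zero. Its Lie derivative is nonnegative on the domain available at that stage.

The final domain implies $0\le h<\delta$ and $|z-y-hG(y)|\le nCh^2$. It therefore implies $J(z)$: by the choice of $\delta$ if $h>0$, and because $z=y$ if $h=0$. Conclude by dW. ∎

Now fix $\phi\equiv P\to[x'=F\,\&\,Q]P$ with $P$ closed and $Q$ open. Let $d$ be a vector of fresh variables, serving as the coefficients of one polynomial $d_f$ of degree at most $K$ for each symbol $f$. The superscript $+d$ denotes substitution of $f+d_f$ for every $f$. Put
$$Z=\{(x,d):P^{+d}(x)\}.$$
In every model of $\mathcal T$, the set $Z$ is closed by Lemma 6, and $(x,0)\in Z$ iff $P(x)$. The next lemma transfers the tangent condition from the polynomial instance to $Z$.

**Lemma 8 (Perturbation).** *In a model of $\mathcal T$, assume $E(u)$ and $Q(a)$. Then there are $\rho,h_0,C_0>0$ with the following property. For all $(x,d)\in Z$ within distance $\rho$ of $(a,0)$ and all $0<h\le h_0$, some $(\tilde x,\tilde d)\in Z$ satisfies*
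$$\big|(\tilde x,\tilde d)-(x+hF^{+d}(x),\,d)\big|\le C_0h^2 .$$

*Proof.* Choose $\mu>0$ with $Q_{2\mu}(a)$. By Lemma 6, there is $0<\rho\le1$ such that $Q_\mu^{+d}(x)$ holds within distance $\rho$ of $(a,0)$. Let $(x,d)\in Z$ lie in this ball. The constants in $O(\cdot)$ below are elements of the model. They may depend on $a$ and $u$, but not on $x$, $d$ or $h$.

*Step 1: pass to polynomials.* For each symbol $f$, let $S_f$ be its points at $x$ under the perturbed interpretation $+d$. By Lemma 6, these points have norm $O(1)$, and $f+d_f$ has $D$-norm $O(1)$ on $S_f$. Lemma 3 with $\ell=M$ gives a polynomial $c_f$ of degree at most $D$, with coefficients $O(1)$, that agrees with $f+d_f$ up to order $M$ on $S_f$. By Lemma 1,
$$P^c(x),\qquad Q^c_\mu(x),\qquad F^c(x)=F^{+d}(x).$$

*Step 2: take a polynomial step.* Apply $E(u)$ with $\mu$ and a common bound on all these $(x,c)$. This gives $0<h_0\le1$, independent of $(x,d)$, and for each $0<h\le h_0$ a point $\tilde x$ with
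$$P^c(\tilde x),\qquad\tilde x=x+hF^{+d}(x)+O(h^2).$$
Let $\tilde S_f$ be the points of $f$ at $\tilde x$ under the interpretation $c$. Since $\tilde x-x=O(h)$, Lemma 6 puts each of them within $O(h)$ of $S_f$.

*Step 3: estimate the discrepancy.* Put $w=c_f-f-d_f$. Its derivatives up to order $M=K+2$ vanish on $S_f$. Those of order $M+1$ are $O(1)$ on bounded sets. By Lemma 6, at every point $b$ within $O(h)$ of $S_f$,
$$w_\alpha(b)=O(h^2)\,h^{K+1-|\alpha|}\qquad\text{for }|\alpha|\le K+1. \tag{2}$$

It follows that $w$ has $K$-norm $O(h^2)$ on $\tilde S_f$. The bound on $|w_\alpha(b)|$ is immediate from (2) and $h\le1$. For the remainders, consider $b,\tilde b\in\tilde S_f$.

- If $|\tilde b-b|\le h$, the segment between them lies within $O(h)$ of $S_f$. By (2), the derivatives of order $K+1$ are $O(h^2)$ on it. Lemma 6 gives the required bound.
- If $|\tilde b-b|>h$, estimate each summand of $\mathrm{Rem}^K_\alpha w(b,\tilde b)$ separately. By (2), each is $O(h^2)\,h^{K+1-|\alpha|-j}\,|\tilde b-b|^j$ for some $0\le j\le K-|\alpha|$. This is $O(h^2)\,|\tilde b-b|^{K+1-|\alpha|}$.

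*Step 4: correct the perturbation.* Lemma 3 with $\ell=m$ gives a polynomial $\pi_f$ of degree at most $K$, with coefficients $O(h^2)$, that agrees with $w$ up to order $m$ on $\tilde S_f$. Put $\tilde d_f=d_f+\pi_f$. Then $f+\tilde d_f$ agrees with $c_f$ up to order $m$ on $\tilde S_f$. By Lemma 1, $P^c(\tilde x)$ implies $P^{+\tilde d}(\tilde x)$. ∎

**Lemma 9 (Closed invariants).** $\vdash E(u)\to\big(P\to[x'=F\,\&\,Q]P\big)$.

*Proof.* Introduce fresh parameters $a,\rho,\lambda,\varepsilon$ and a fresh variable $r$. Consider the system
$$x'=F,\ r'=\lambda r\ \&\ R,\qquad\text{where }R\equiv Q\land|x-a|<\rho/2, \tag{3}$$
and the first-order formula
$$J(x,r)\equiv r\ge1\land\forall\eta{>}0\ \exists(\hat x,d){\in}Z\ \ |(x,0)-(\hat x,d)|\le\varepsilon r+\eta .$$
Its second conjunct says that $(x,0)$ has distance at most $\varepsilon r$ from $Z$, without presupposing that infima exist.

*First-order part.* The following hold in every model of $\mathcal T$ and are therefore provable:

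- (a) $\mathrm{Cl}(P)$, and $\mathrm{Cl}(J)$ for $\varepsilon>0$.
- (b) $P(x)\land r=1\land\varepsilon>0\to J$.
- (c) $(\forall\varepsilon{>}0\ J)\to P(x)$.
- (d) $E(u)\land P(a)\land Q(a)\to\exists\rho{>}0\,\exists\lambda\,\forall\varepsilon{>}0\ \mathrm{Step}(J)$, for system (3).

Closedness of $P$ follows from Lemma 6. If the second conjunct of $J$ fails with witness $\eta$, it fails nearby with witness $\eta/2$. This proves (a). Claim (b) is immediate, and (c) holds because $Z$ is closed.

For (d), take $\rho,h_0,C_0$ from Lemma 8. Let $L\ge0$ be a Lipschitz constant of $(x,d)\mapsto F^{+d}(x)$ on the ball of radius $\rho$ around $(a,0)$, and put $\lambda=L+1$. Assume $\varepsilon>0$, $J(y,s)$, $R(y)$ and $C>0$. Choose $0<\delta\le h_0$ with
$$C\delta\le1\quad\text{and}\quad(C+C_0+\varepsilon C)\delta\le\varepsilon.$$
Let $0<h<\delta$, and let $(x,r)$ be within $Ch^2$ of $(y+hF(y),\,s+h\lambda s)$. Since $s\ge1$,
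$$r\ge(1+hL)s+h-Ch^2\ge1. \tag{4}$$

Given $\eta>0$, choose $(\hat y,d)\in Z$ within $\varepsilon s+\eta$ of $(y,0)$. Replace it by $(a,0)\in Z$ if that point is nearer. Then $(\hat y,d)$ is within $2|y-a|<\rho$ of $(a,0)$. Apply Lemma 8 to $(\hat y,d)$ and $h$. The resulting $(\tilde x,\tilde d)\in Z$ satisfies
$$
\begin{aligned}
|(x,0)-(\tilde x,\tilde d)|&\le|(y,0)-(\hat y,d)|+h\,|F(y)-F^{+d}(\hat y)|+(C+C_0)h^2\\
&\le(1+hL)(\varepsilon s+\eta)+(C+C_0)h^2\\
&\le\varepsilon r+(1+hL)\eta .
\end{aligned}
$$
The last step uses (4) and the choice of $\delta$. As $\eta>0$ was arbitrary, $J(x,r)$ holds. This proves (d).

*Modal part.* Assume $E(u)$. By LI and (a), it suffices to derive $\exists\rho{>}0\,[x'=F\,\&\,R]P$ from $x=a\land P(x)\land Q(x)$. Take $\rho,\lambda$ from (d), and let $r=1$ initially. By (a), (b), (d) and Lemma 7,
$$\forall\varepsilon\ [x'=F,\,r'=\lambda r\,\&\,R]\,(\varepsilon>0\to J),$$
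where the case $\varepsilon\le0$ holds by dW. Axiom Ba moves the quantifier into the postcondition. By (c), G and K, the postcondition can be replaced by $P$. Finally, DG removes $r$, with $1$ as the witness for its initial value. ∎

### 5.2 Completeness for Invariants

The lemmas combine into the converse of both soundness statements. They also determine the exact parameter values for which invariance holds.

**Theorem 10 (Completeness for invariants).** *Let $\phi\equiv P\to[x'=F\,\&\,Q]P$ be a safety formula with $P$ closed or open and $Q$ open. Then*
$$\phi\text{ is valid}\iff\gamma(\phi)\text{ is valid}\iff{}\vdash\phi,$$
*and these conditions are decidable. More precisely, one can compute an arithmetic formula $E(u)$ with $\vdash E(u)\to\phi$ such that, for all real values of $u$, the following are equivalent:*

1. *$\phi$ is true for all interpretations and all $x$.*
2. *$\gamma(\phi)$ is true for all $c$ and $x$.*
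3. *$E(u)$ is true.*

*Proof.* Let $P$ be closed, and take $E$ from Definition 4. Lemma 9 gives $\vdash E(u)\to\phi$. Every value of $c$ defines an interpretation, so (1) implies (2). Lemma 2 shows that (2) implies (3). Theorem 4 shows that (3) implies (1).

Let $P$ be open. Its negation is provably equivalent to a closed formula $\bar P$ with the same applications. Put $\bar\phi\equiv\bar P\to[x'=-F\,\&\,Q]\bar P$, and let $E$ be its tangent condition. For every interpretation and every $u$, reversing runs shows that $\phi$ is true for all $x$ iff $\bar\phi$ is. So the three equivalences carry over. Since $x$ is not free in $E$, Lemma 9 gives $\vdash E(u)\to\forall x\,\bar\phi$. Axiom Rf then gives $\vdash E(u)\to\phi$.

In both cases, validity of $\phi$ and validity of $\gamma(\phi)$ are equivalent to the arithmetic sentence $\forall u\,E(u)$, which is decidable [13]. If it is true, real arithmetic proves it, so $\vdash\phi$. Conversely, provable formulas are valid by Theorem 4. ∎

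Discrete steps need only Ackermann's reduction [14], combined with interpolation.

**Lemma 11 (Quantifier-free formulas).** *For a quantifier-free first-order formula $\psi$ and variables $u$, one can compute an arithmetic $E(u)$ with $\vdash E(u)\to\psi$. It is true for exactly those $u$ for which $\psi$ holds in all interpretations and for all values of the other variables.*

*Proof.* Replace the distinct applications by fresh variables, also inside arguments. Add the hypotheses that applications of the same $f_\alpha$ with equal arguments have equal values. Let $E$ be the resulting implication, universally quantified over all variables except $u$. Then $E\to\psi$ holds in first-order logic with equality. A counterexample to $E$ prescribes consistent derivative values at finitely many points. Lemma 3 realizes them by polynomials, which falsify $\psi$. ∎

**Corollary 12 (Loop invariants).** *Let $P$ be closed or open. Let each program $\mathit{prog}_i$ be either a sequence of plain assignments and quantifier-free first-order tests, or of the form $?H;\,x'=F\,\&\,Q$ with $F$ plain, $Q$ open, and $H$ arithmetic without $x$. Then*
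$$P\to[(\mathit{prog}_1\cup\dots\cup\mathit{prog}_n)^*]P$$
*is valid iff it is provable, and this is decidable.*

*Proof.* The formula is valid iff every $P\to[\mathit{prog}_i]P$ is valid. It is derivable from these by the axioms for choice and loop induction. For a discrete program, the axioms reduce $P\to[\mathit{prog}_i]P$ to a quantifier-free formula, and Lemma 11 applies. For a continuous program, Theorem 10 shows that it is valid iff $H\to E$ is valid, and that it is derivable from $H\to E$. ∎

### 5.3 Completeness for Equational Postconditions

When precondition and postcondition differ, an invariant has to be found first. For an equational postcondition, one additional order of derivatives always suffices.

The proofs use continuous dependence in the following form, which follows from Gronwall's inequality. Suppose a smooth vector field is changed by at most $\eta$ on a compact neighborhood of a run. For small $\eta$, the new solution from the same initial state exists for the same duration and stays within $O(\eta)$ of the old one.

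**Lemma 13 (Equational invariants).** *Let $\phi\equiv A\to[x'=F\,\&\,Q]\,e=0$ be a valid safety formula with $Q$ open. There are a vector $\tau$ of plain terms and a real polynomial $\pi$ such that, in every interpretation and state,*
$$A\land Q\to\pi(\tau)=0,\qquad\pi(\tau)=0\to[x'=F\,\&\,Q]\,\pi(\tau)=0,\qquad\pi(\tau)=0\to e=0. \tag{5}$$

*Proof.* Enumerate the applications of $\phi$ as $f^j_{\alpha_j}(\theta^j)$, where $\theta^j$ is a vector of terms. Let $\tau$ consist of $x$, $u$, and all $f^j_\beta(\theta^j)$ with $|\beta|\le m+1$. Let $\tau^+$ consist of all $f^j_\beta(\theta^j)$ with $|\beta|=m+2$.

Every subterm of $\phi$ is a polynomial in $\tau$. By induction, so is its Lie derivative. Hence there are polynomial maps $a_j$ and $G$ with
$$\theta^j=a_j(\tau),\qquad\mathcal L_F\tau=G(\tau,\tau^+),$$
where $G(v,\omega)$ is affine in $\omega$.

Let $X$ be the set of values of $\tau$ at the ends of runs starting in $A$, taken over all interpretations. Let $V$ be its real Zariski closure. Say that $\omega$ *fits* $v$ if $\omega_{i,\beta}=\omega_{j,\beta}$ for all $\beta$ whenever $f^i=f^j$ and $a_i(v)=a_j(v)$.

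*Step 1: if a polynomial $\xi$ vanishes on $X$, then*
$$\nabla\xi(v)\cdot G(v,\omega)=0\quad\text{for all }v\in X\text{ and all }\omega\text{ fitting }v. \tag{6}$$

Take a run ending with $\tau=v$, and let $\omega^0$ be the final value of $\tau^+$. Since $Q$ is open, the run can be prolonged, and $\xi(\tau)$ remains zero. This proves (6) for $\omega^0$.

For a general fitting $\omega$, fix a smooth cutoff $\chi$ of compact support that equals $1$ near $0$. For each symbol $f$ and each of its distinct final points $b=a_j(v)$, add to $f(y)$ the function
$$\chi\Big(\frac{y-b}{\eta}\Big)\sum_{|\beta|=m+2}(\omega_{j,\beta}-\omega^0_{j,\beta})\frac{(y-b)^\beta}{\beta!}.$$
This does not depend on the choice of $j$, because both $\omega$ and $\omega^0$ fit $v$. Its derivatives of order $n\le m+2$ are $O(\eta^{m+2-n})$.

For small $\eta$, the supports belonging to one symbol are disjoint. Each initial point of $f$ either lies outside them or is one of the centers, where the addition vanishes up to order $m+1$. So $A$ still holds initially, by Lemma 1.

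By induction on terms, every subterm of $\phi$ changes by $O(\eta^2)$, uniformly on compact sets. Hence, for small $\eta$, the perturbed solution is a run of the same duration within $Q$. Its final points move by $O(\eta^2)$, so they lie where the respective cutoff is identically $1$. Its final value of $(\tau,\tau^+)$ therefore tends to $(v,\omega)$ as $\eta\to0$. The equation in (6) holds at the end of each perturbed run, so it holds in the limit.

*Step 2: tangency to the components of $V$.* Let $W$ be an irreducible component of $V$, with vanishing ideal generated by $\pi_1,\dots,\pi_s$. Write $i\sim j$ if $f^i=f^j$ and $a_i=a_j$ throughout $W$. Let $\Omega$ be the linear space of all $\omega$ with $\omega_{i,\beta}=\omega_{j,\beta}$ for $i\sim j$.

The set $X\cap W$ is Zariski dense in $W$. Remove its points on other components, and its points with $a_i=a_j$ for some $i\not\sim j$ with $f^i=f^j$. These lie in finitely many proper algebraic subsets of $W$, so the rest is still dense.

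At a remaining point $v$, every $\omega\in\Omega$ fits. Choose $\xi$ vanishing on the other components with $\xi(v)\ne0$. Then (6) for $\xi\pi_l$ gives $\nabla\pi_l(v)\cdot G(v,\omega)=0$. By density, $\nabla\pi_l\cdot G(\cdot,\omega)$ belongs to the ideal of $W$ for every $\omega\in\Omega$. Apply this to $0$ and to a basis of $\Omega$. Since $G$ is affine in $\omega$, there are polynomials $\kappa_{ln}$ with
$$\nabla\pi_l(v)\cdot G(v,\omega)=\sum_n\kappa_{ln}(v,\omega)\,\pi_n(v)\quad\text{for all }v\text{ and all }\omega\in\Omega. \tag{7}$$

*Step 3: invariance.* Consider any run in any interpretation. Let $v(t)$ and $\omega(t)$ be the values of $\tau$ and $\tau^+$ along it, and put $\Pi(t)=(\pi_l(v(t)))_l$. Form $\tilde\omega(t)\in\Omega$ by copying, in each $\sim$-class, the entries of a fixed representative.

The derivatives of order $m+2$ are locally Lipschitz. For $i\sim j$, the components of $a_i-a_j$ belong to the ideal of $W$. Hence $|\omega(t)-\tilde\omega(t)|=O(|\Pi(t)|)$ along the run. Together with (7), this gives
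$$\Big|\frac{d\Pi}{dt}\Big|=O(|\Pi|).$$
By Gronwall's inequality, $\Pi(0)=0$ implies $\Pi\equiv0$. Thus $\tau\in W$ is invariant for every component $W$, and so is $\tau\in V$.

Finally, let $\pi$ be the sum of the squares of generators of the ideal of $V$. The first formula of (5) holds because of runs of duration zero. The second is Step 3. For the third, $e$ is a polynomial in $\tau$ that vanishes on $X$ by validity of $\phi$, and therefore on $V$. ∎

**Theorem 14 (Completeness for equations).** *A safety formula $\phi\equiv A\to[x'=F\,\&\,Q]\,e=0$ with $Q$ open is valid iff it is provable, and this is decidable.*

*Proof.* Provable formulas are valid by Theorem 4. Let $\phi$ be valid, and replace the real coefficients of $\pi$ in (5) by fresh variables $b$. Apply Lemma 11 and Theorem 10, quantifying all other parameters universally. This gives arithmetic formulas $E_1(b),E_2(b),E_3(b)$ that provably imply the three formulas of (5). They are true at the actual coefficients, so real arithmetic proves $\exists b\,(E_1\land E_2\land E_3)$.

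By (5), dW and K, it follows that $\vdash A\land Q\to[x'=F\,\&\,Q]\,e=0$. If $Q$ fails initially, DI proves $[x'=F\,\&\,Q]\,0\ge1$, because its hypothesis is vacuous. Hence $\vdash\phi$.

The valid formulas of this form are thus recursively enumerable. So are the invalid ones, by Lemma 11 and the following equivalence:
$$\phi\text{ is invalid}\iff A\land Q\land\mathcal L_F^ne\ne0\text{ is satisfiable for some }n\ge0 .$$

From a state satisfying the right-hand side, the solution stays in $Q$ for some time, and $e$ is not identically zero during that time.

Conversely, take a run from $A$ that ends with $e\ne0$. Approximate the functions by polynomials in the $C^m$-norm on a large ball. Correct these by Lemma 3 so that they agree exactly with the original functions up to order $m$ at the initial points. Since those points are fixed, the corrections tend to zero with the approximation error. Formula $A$ still holds initially by Lemma 1. For a good enough approximation, continuous dependence gives a run within $Q$ that ends with $e\ne0$. Along this run, $e$ is real analytic in time. So one of its Lie derivatives is nonzero initially. ∎

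Conjunctions and disjunctions of equations are covered as postconditions too, by forming sums of squares and products.

### 5.4 The Significance of the Restrictions

For polynomial terms, invariance is decidable for all semialgebraic invariants and domains [4, 5]. With uninterpreted functions, both relaxations of Theorem 10 make completeness impossible.

**Theorem 15 (Incompleteness).** *The valid safety formulas of each of the following forms are not recursively enumerable, even with only unary function symbols and $m=0$:*

1. $e=0\to[x'=F\,\&\,w=0]\,e=0$.
2. *$P\to[x'=F]P$ with $P\equiv w>0\lor(w=0\land e=0)$.*

*Here $w$ is one of the variables $x$. In particular, no sound effective calculus proves all valid formulas of either form.*

*Proof.* Let $H(\lambda_1,\dots,\lambda_n)$ be an integer polynomial. With parameters $\lambda_i$ and unary symbols $f^i,g^i$, put $e=t\prod_if^i(t)$. Let $x'=F$ be the system
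$$t'=1,\qquad y_i'=g^i(t),\qquad w'=H(\lambda)^2+\sum_i\big(y_i-f^i(t)\big)^2+\sum_i\big(t\,g^i(t)-\lambda_if^i(t)\big)^2 .$$
The variable $w$ is nondecreasing. So either formula is invalid iff, in some interpretation, a solution with $w\equiv0$ leads from $e=0$ to $e\ne0$. Such a solution exists iff $H$ has a zero in $\mathbb N^n$, as follows.

Given a zero $\lambda\in\mathbb N^n$, interpret $f^i(t)$ as $t^{\lambda_i}$ and $g^i$ as its derivative. Start at $t=0$, $w=0$, $y_i=f^i(0)$, and evolve until $t=1$. Then $w\equiv0$, and $e$ changes from $0$ to $1$.

Conversely, take such a solution, with $t$ running from $t_0$ to $t_1>t_0$. All squares in the equation for $w'$ vanish. Hence $H(\lambda)=0$ and
$$t\,\frac{df^i}{dt}=\lambda_if^i\quad\text{on }[t_0,t_1].$$
Also $t_1\ne0$ and $f^i(t_1)\ne0$ for all $i$. If $0\notin[t_0,t_1]$, these linear equations are regular, so every $f^i(t_0)\ne0$. That contradicts $e=0$ at $t_0$. Thus $t_0\le0<t_1$, and $f^i(t)=\kappa_it^{\lambda_i}$ on $(0,t_1]$ with $\kappa_i\ne0$. All derivatives of the smooth function $f^i$ are bounded near $0$, which forces $\lambda_i\in\mathbb N$.

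So either formula is valid iff $H$ has no zero in $\mathbb N^n$. By the Davis–Putnam–Robinson–Matiyasevich theorem [15], the set of such polynomials is not recursively enumerable. ∎

The first form also shows that openness of the domain cannot be dropped from Theorem 14.

## 6 Conclusions

For quantifier-free closed and open invariants on open domains, uniform substitution loses no information: one generic polynomial instance decides validity for all smooth interpretations. With five added axioms, the calculus proves every valid formula of this kind from real arithmetic. On open domains it also proves every valid equational postcondition of a differential equation under a quantifier-free precondition. One equational domain constraint, or one invariant mixing equations with a strict inequality, already rules out an effective complete calculus.

The paper leaves open whether the quadratic degree bound can be made linear in $N$, and whether some of the added axioms are redundant.
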